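\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Average Adjusted Association Beyond the Fourth-Root Rate]{Average Adjusted Association: Exact Double Robustness and Efficient Estimation Beyond the Fourth-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average adjusted association is the mean of the conditional log odds ratio between a binary outcome and a binary exposure. Jun and Lee estimate it efficiently when no event is rare and all nuisance functions are learned faster than $n^{-1/4}$. We reach the same conclusion under weaker versions of both conditions. We first find a score that is exactly unbiased if either the prospective or the retrospective regression is correct. From it we build an estimator whose remainder is a single product of two approximation errors. It has no squared term, and first-stage error inside a feature space of nearly $n$ dimensions has no first-order effect. The product cannot be improved. For any bounded kernel and any covariate distribution, efficient estimation is possible once the two source exponents sum to more than one. Below that threshold, the estimator is minimax for the worst-case kernel up to logarithms.
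\end{abstract}

\maketitle

\section{INTRODUCTION}

Association between a binary outcome $Y$ and a binary exposure $T$ is commonly reported as an odds ratio. This measure treats the two variables symmetrically, and it stays informative when events are rare. Given confounders $X$, it becomes a function $\OR(x)$. Jun and Lee \cite{JL} summarize this function by the \emph{average adjusted association} (AAA), $\theta_0:=\Exp\{\log\OR(X)\}$. They construct two double/debiased machine learning (DML) estimators. One is prospective, built on $\Pr(Y=1\mid T,X)$, and the other is retrospective, built on $\Pr(T=1\mid Y,X)$.

Their Theorem 4.1 shows that both estimators are uniformly asymptotically normal and efficient under two conditions. The four cell probabilities given $X$ must be bounded away from zero, and every nuisance function must have $L_2$ error $o(n^{-1/4})$. The first condition excludes rare events. The second fails, for instance, in a dense logistic model with more than $\sqrt n$ regressors.

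In this paper we relax both conditions. Let $\nu$ be the order of the expected count in the rarest cell. Take any first-stage learners and any feature space whose leverage is at most a small multiple of $\nu/\log^2\nu$. Let $\rho_p$ and $\rho_r$ be the distances \emph{from that space} of the prospective and retrospective first-stage errors. Our estimator satisfies
\[
\widehat\theta-\theta_0=\frac1n\sum_{i=1}^nF(Y_i,T_i,X_i)+O_p(\rho_p\rho_r)+o_p(\nu^{-1/2})
\]
whenever $\rho_p,\rho_r\to0$, where $F$ is the efficient influence function. The learners themselves need not be consistent. With the zero feature space, the hypotheses of \cite{JL} imply ours. With a bounded kernel, the leverage condition holds automatically, so nothing is assumed about the distribution of $X$. We also prove matching lower bounds.

\paragraph{Related Literature}
Jin and Syrgkanis \cite{JS} study $\theta_0$ under the name log-odds difference. When only the errors $e_Y$ and $e_T$ of the outcome regression and the weights are known, their optimal remainder for such generalized regression targets is $e_Ye_T+e_Y^2$, which is not doubly robust. Our bound reduces to theirs if no features are used and the retrospective fit is obtained by the Bayes rule. It is smaller when a better retrospective fit or a useful feature space is available. Double robustness for a \emph{parametric} odds ratio is due to \cite{Chen,TRR}. Section 5.1 of \cite{JL} gives a nonparametric moment condition of that kind, which holds at the true $\OR(\cdot)$, and does not develop an estimator. Our score accepts two fits that imply different odds ratios.

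Replacing estimation errors by approximation errors is the aim of higher-order influence functions \cite{RLTV,LMNR}. The preprint \cite{HODD} treats nonlinear functionals of a regression in this way, and its bias expansion contains the square of the unapproximated regression error. For linear functionals, Gu et al.\ \cite{GYCF} remove the first-order stochastic error of a black-box learner but keep its square, which is $d/n$ for $d$ features. The jackknife handles logistic regression when $d$ is below about $n^{2/3}$ \cite{LSMDW}. Chang and Kuchibhotla \cite{CK} reach $d\log^2n=o(n)$ for precision matrices and linear projections.

We borrow several devices. Separate subsamples for separate nuisance functions are used in \cite{NR}. Taylor expansions evaluated at independent copies appear in \cite{Nem,KL,CK}. Our logistic refit discards part of a response distribution to make its error symmetric, as Powell \cite{Pow} does for Tobit models. It balances rare cells by case-control subsampling \cite{PP}. The lower bounds combine random signs \cite{RTLV,BKW} with moment matching \cite{WY,ZBHK}.

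\section{AVERAGE ADJUSTED ASSOCIATION}

We observe a random sample of size $n$ from the distribution $P$ of $(Y,T,X)$. Write $P_X$ for the distribution of $X$ and $\|\cdot\|$ for the norm of $L_2(P_X)$. Let $p_{yt}(x):=\Pr(Y=y,T=t\mid X=x)$. The prospective logits $\alpha=(\alpha_0,\alpha_1)$ and retrospective logits $\beta=(\beta_0,\beta_1)$ are
\[
\alpha_t:=\log(p_{1t}/p_{0t}),\qquad \beta_y:=\log(p_{y1}/p_{y0}),
\]
so that $\log\OR=\alpha_1-\alpha_0=\beta_1-\beta_0$.

\begin{assumption}\label{a:table}
There are a known constant $\epsilon\in(0,1)$ and known numbers $q_{yt}\in(0,1]$ such that $\epsilon\le p_{yt}(x)/q_{yt}\le1/\epsilon$ for all $y,t,x$. The $q_{yt}$ may depend on $n$.
\end{assumption}

The overlap condition of \cite{JL} gives the case $q_{yt}\equiv1$. Letting some $q_{yt}$ tend to zero allows a rare outcome, a rare exposure, or both. Only the orders of magnitude of the four cells need to be known. Put
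\[
q_*:=\min_{y,t}q_{yt},\qquad \nu:=nq_*,\qquad \bar\alpha_t:=\log(q_{1t}/q_{0t}),\qquad \bar\beta_y:=\log(q_{y1}/q_{y0}).
\]
Then $|\alpha_t-\bar\alpha_t|$ and $|\beta_y-\bar\beta_y|$ are at most $B:=2\log(1/\epsilon)$.

Evaluated cell by cell, the efficient influence function of \cite[Theorem 3.1]{JL} and its variance are
\[
F=\log\OR(X)-\theta_0+\frac{(-1)^{Y+T}}{p_{YT}(X)},\qquad
\Veff=\mathrm{Var}\{\log\OR(X)\}+\sum_{y,t}\Exp\frac1{p_{yt}(X)}.
\]
Under Assumption \ref{a:table}, for a constant $C$ depending only on $\epsilon$,
\begin{equation}\label{e:V}
|F|\le C/q_*,\qquad \epsilon/q_*\le\Veff\le C/q_* .
\end{equation}
The efficient standard error is therefore of order $\nu^{-1/2}$. As in \cite{JL}, ``efficient'' refers to this nonparametric bound.

\section{A DOUBLY ROBUST EFFICIENT SCORE}

Let $a=(a_0,a_1)$ and $b=(b_0,b_1)$ be candidate values of $\alpha(x)$ and $\beta(x)$. The log odds ratios that they imply differ by $\delta:=(b_1-b_0)-(a_1-a_0)$. Define $\chi(\delta):=\delta/(1-e^{-\delta})$, with $\chi(0):=1$, and
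\begin{align*}
\omega_0&:=1+e^{b_0}+e^{b_0+a_1}+e^{b_0+a_1-b_1},\\
\omega_1&:=1+e^{-b_1}+e^{-b_1-a_0}+e^{-b_1-a_0+b_0}.
\end{align*}
Our score is
\begin{multline}\label{e:psi}
\psi(y,t;a,b):=a_1-a_0\\
+\chi(\delta)\Bigl[t\,\omega_1\{y-(1-y)e^{a_1}\}+(1-t)\,\omega_0\{1-y-ye^{-a_0}\}\Bigr].
\end{multline}
Its conditional bias is $R_x(a,b):=\sum_{y,t}p_{yt}(x)\psi(y,t;a,b)-\log\OR(x)$.

\begin{theorem}\label{t:score}
Suppose that all $p_{yt}(x)$ are positive.
\begin{enumerate}
\item[(i)] $R_x\{\alpha(x),b\}=0$ for every $b$, and $R_x\{a,\beta(x)\}=0$ for every $a$.
\item[(ii)] $\psi\{Y,T;\alpha(X),\beta(X)\}=\theta_0+F(Y,T,X)$.
\item[(iii)] No other score that is continuous in $(a,b)$ satisfies (i) for all positive tables.
\end{enumerate}
\end{theorem}

Thus one correct regression identifies $\theta_0$, and we need not know which one it is. No model for $\Pr(T=1\mid X)$ or $\Pr(Y=1\mid X)$ is involved. The factor $\chi(\delta)$ corrects for the disagreement between the two fits.

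\section{DML ESTIMATOR}

\subsection{Computational Algorithm}

Fix $K\ge2$, suppose that $2K$ divides $n$, and split the sample into folds $I_1,\dots,I_K$ of equal size. For each $k$, the observations outside $I_k$ supply three objects:
\begin{itemize}
\item square-integrable first-stage estimates $\widetilde\alpha$ and $\widetilde\beta$;
\item a feature map $z$ into a separable Hilbert space, with $\int|z|^2dP_X<\infty$;
\item a penalty $\lambda\ge0$.
\end{itemize}
We suppress their dependence on $k$. Any of them may be fixed in advance. The estimator refits the logits on small blocks so that the fitting noise has mean zero, and then combines the refits so that this noise creates no bias.

\emph{Refitting.} Let $[u]_c$ denote $u$ clipped to $[-c,c]$, coordinatewise for vectors. Put $M:=B+1$ and $H(u):=\min\{\max(u,0),3M\}$. To refit $\alpha_t$ on a block of size $m$, set $S_i:=2Y_i-1$ and $g:=\widetilde\alpha_t-\bar\alpha_t$. Draw $D_i\in\{0,1\}$ with success probability $1\{T_i=t\}\,q_*/q_{Y_iT_i}$. Independently draw exponential variables $\zeta_i$ with mean $2$, and define
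\[
\varphi_i(u):=S_iH(\zeta_i-M-S_i[u]_M)+[u]_M-u .
\]
Let $\widehat\gamma$ be the solution of smallest norm to
\begin{equation}\label{e:refit}
\frac1{mq_*}\sum_{i=1}^mD_i\,z(X_i)\,\varphi_i\{g(X_i)+\ip{z(X_i)}{\gamma}\}=\lambda\gamma .
\end{equation}
This is the first-order condition of a convex problem whose losses grow quadratically in the fitted values, so a solution exists. The refit is $\bar\alpha_t+[g+\ip z{\widehat\gamma}]_M$. To refit $\beta_y$, exchange the roles of $Y$ and $T$. Every refit uses fresh auxiliary draws.

\emph{Combining.} Let $J:=\lceil\log\nu\rceil$. For $\mathbf a=(a^0,\dots,a^J)$ with $a^l\in\mathbb R^2$, put $h^l:=[a^l-a^0]_{1/2}$. For a smooth function $f$ with $j$th differential $f^{(j)}$, define
\begin{equation}\label{e:U}
\U_{\mathbf a}f:=\sum_{j=0}^J\frac1{j!}\binom Jj^{-1}\sum_{1\le l_1<\dots<l_j\le J}f^{(j)}(a^0)[h^{l_1},\dots,h^{l_j}].
\end{equation}
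This is a Taylor polynomial in which no increment is used twice in a product. The inner sums are the homogeneous parts of $\prod_l(1+h^l_0\partial_0+h^l_1\partial_1)$, so they can be computed in time polynomial in $J$. We write $\U_{\mathbf a}\otimes\U_{\mathbf b}$ for \eqref{e:U} applied in $a$ and in $b$.

\begin{algorithm}[ht]
For each $k$, obtain $\widetilde\alpha,\widetilde\beta,z,\lambda$ from the observations outside $I_k$, and cut $I_k$ into two equal halves\;
For each half $I$, take $2(J+1)$ disjoint blocks of size $m:=\lfloor n/\{4K(J+1)\}\rfloor$ from the other half\;
Refit $\alpha$ on each of the first $J+1$ blocks to get $\mathbf a(\cdot)$, and refit $\beta$ on each of the others to get $\mathbf b(\cdot)$\;
For $i\in I$, compute $\widehat\psi_i:=(\U_{\mathbf a(X_i)}\otimes\U_{\mathbf b(X_i)})\,\psi(Y_i,T_i;\cdot,\cdot)$\;
Return $\widehat\theta:=n^{-1}\sum_i\widehat\psi_i$ and $\widehat\sigma^2:=n^{-1}\sum_i(\widehat\psi_i-\widehat\theta)^2$.
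\caption{Doubly robust DML estimator of $\theta_0$}
\end{algorithm}

When $z=0$, every refit is the clipped first stage, and $\widehat\theta$ is simply the cross-fitted average of \eqref{e:psi}.

\subsection{Asymptotic Distribution}

Let $Q:=\int z\otimes z\,dP_X$. We measure the distance of a function $f$ from the feature space by
\[
\rho(f)^2:=\inf_\gamma\bigl\{\|f-\ip z\gamma\|^2+\lambda|\gamma|^2\bigr\}\le\|f\|^2 .
\]

\begin{assumption}[First-Stage Estimation]\label{a:first}
There are nonrandom numbers $\rho_p,\rho_r,\tau$ such that, for each $k$, the following event $\mathcal E_k$ has probability at least $1-\tau$:
\begin{enumerate}
\item[(a)] $Q+\lambda$ has a bounded inverse, and $\ip{z(x)}{(Q+\lambda)^{-1}z(x)}\le c_0\nu/\log^2\nu$ for $P_X$-almost every $x$;
\item[(b)] $\max_t\rho(\alpha_t-\widetilde\alpha_t)\le\rho_p$ and $\max_y\rho(\beta_y-\widetilde\beta_y)\le\rho_r$.
\end{enumerate}
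\end{assumption}

\begin{theorem}\label{t:main}
There are positive constants $c_0,\nu_0,C$, depending only on $\epsilon$ and $K$, with the following property. Suppose that Assumptions \ref{a:table} and \ref{a:first} hold and $\nu\ge\nu_0$. Let $\mathcal E:=\bigcap_k\mathcal E_k$ and $\Delta:=\rho_p+\rho_r+(\log\nu)^{-1/2}$. Then
\begin{equation}\label{e:main}
\Exp\Bigl[1_{\mathcal E}\Bigl\{\widehat\theta-\theta_0-\frac1n\sum_{i=1}^nF(Y_i,T_i,X_i)\Bigr\}^2\Bigr]\le C\Bigl(\rho_p^2\rho_r^2+\frac{\Delta^2}\nu\Bigr).
\end{equation}
Further, let $\mathcal P_n$ be sets of distributions on which the assumptions hold with
\[
\nu\to\infty,\qquad \tau+\rho_p+\rho_r\to0,\qquad \sqrt\nu\,\rho_p\rho_r\to0 .
\]
Then, uniformly over $P\in\mathcal P_n$,
\[
\sqrt n\,(\widehat\theta-\theta_0)/\widehat\sigma\to_d N(0,1)\qquad\text{and}\qquad\widehat\sigma^2/\Veff\to_p1 .
\]
\end{theorem}

To compare with \cite[Theorem 4.1]{JL}, take $q_{yt}\equiv1$, $z=0$ and $\lambda=1$. Let $\widetilde\alpha,\widetilde\beta$ be the logits of the fitted probabilities used there, after truncation to $[\epsilon,1-\epsilon]$. Their assumptions make both $\rho_p$ and $\rho_r$ of order $o(n^{-1/4})$, so Theorem \ref{t:main} applies. Here are two cases with $q_{yt}\equiv1$ that their theorem does not cover.

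\begin{enumerate}
\item (\emph{Unequal learners}) With $z=0$, one regression may converge arbitrarily slowly, provided that the product of the two errors is $o(n^{-1/2})$. The slow one may be either of them.
\item (\emph{Dense logistic models}) Let $z$ consist of $d$ uniformly bounded regressors, with the eigenvalues of $Q$ bounded away from zero. Take $\lambda=0$ and $\widetilde\alpha=\widetilde\beta=0$. Condition (a) holds for large $n$ if $d\log^2n=o(n)$, and $\rho_p,\rho_r$ are the specification errors of the two logistic models. If one model is exact, $\widehat\theta$ is $\sqrt n$-consistent however wrong the other is.
\end{enumerate}

\section{FURTHER DISCUSSIONS}

In this section $q_{yt}\equiv1$ and $\epsilon\le1/8$. The lower bounds cover randomized estimators.

\subsection{Sharpness of the Product}

\begin{theorem}\label{t:product}
Suppose that the covariate space is infinite and $\rho_p,\rho_r\in(0,1]$. Let $\mathcal P$ contain the distributions that satisfy Assumption \ref{a:table}, $\max_t\|\alpha_t\|\le\rho_p$ and $\max_y\|\beta_y\|\le\rho_r$. Then, for every $n$ and every estimator $\check\theta$,
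\[
\sup_{P\in\mathcal P}\Pr\bigl(|\check\theta-\theta_0|\ge\rho_p\rho_r/4\bigr)\ge1/2 .
\]
\end{theorem}

These distributions satisfy Assumption \ref{a:first}(b) with $\widetilde\alpha=\widetilde\beta=0$, whatever the feature map. Hence the product in \eqref{e:main} cannot be replaced by a term of smaller order.

\subsection{Arbitrary Covariate Distributions}

Suppose that $|z(x)|\le1$, as for a Gaussian or Laplace kernel in any dimension. With $\lambda=\log^2n/(c_0n)$, Assumption \ref{a:first}(a) holds for every $P_X$. Let $\Sigma$ be the integral operator on $L_2(P_X)$ with kernel $\ip{z(x)}{z(x')}$. For $s_p,s_r\in(0,1]$, let $\mathcal P(s_p,s_r)$ contain all distributions that satisfy Assumption \ref{a:table} and the source conditions
\[
\alpha_0,\alpha_1\in\{\Sigma^{s_p/2}f:\|f\|\le1\},\qquad \beta_0,\beta_1\in\{\Sigma^{s_r/2}f:\|f\|\le1\}.
\]
An exponent of one corresponds to the unit ball of the reproducing kernel Hilbert space. Smaller exponents allow functions outside that space.

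\begin{theorem}\label{t:kernel}
\textup{(i)} Use the above $\lambda$ and $\widetilde\alpha=\widetilde\beta=0$. For every such $z$ and all $n\ge\nu_0$,
\[
\sup_{P\in\mathcal P(s_p,s_r)}\{\Exp(\widehat\theta-\theta_0)^2\}^{1/2}\le C\Bigl\{n^{-1/2}+\Bigl(\frac{\log^2n}n\Bigr)^{(s_p+s_r)/2}\Bigr\}.
\]
If $s_p+s_r>1$, the limits in Theorem \ref{t:main} hold uniformly over $\mathcal P(s_p,s_r)$.

\textup{(ii)} For the kernel $1\{x=x'\}$ on the positive integers,
\[
\liminf_{n\to\infty}\inf_{\check\theta}\sup_{P\in\mathcal P(s_p,s_r)}\Pr\Bigl(|\check\theta-\theta_0|\ge\frac{n^{-(s_p+s_r)/2}}{32\lceil\log n\rceil^2}\Bigr)\ge\frac12 .
\]
In particular, no estimator is uniformly $\sqrt n$-consistent for this kernel if $s_p+s_r<1$.
\end{theorem}

Ordinary rate conditions do not yield part (i). For the kernel in (ii), the usual testing argument on $n^{1/(1+s)}$ equally likely points shows that a logit with exponent $s$ cannot be learned uniformly faster than $n^{-s/(2+2s)}$. For $s\le1$ this is never $o(n^{-1/4})$.

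\section{CONCLUSIONS}

The AAA is doubly robust between the prospective and retrospective regressions. It can be estimated efficiently when both approximation errors vanish and their product is negligible, including when events are rare.

Some questions remain. We have not settled the boundary $s_p+s_r=1$ or the logarithmic factors in Theorem \ref{t:kernel}, and our lower bounds concern events that are not rare. The refitting step is randomized, its constants are conservative, and we have not studied it numerically.

\appendix
\section{Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{t:score}:}
Let $u_{yt}:=\psi(y,t;a,b)-(a_1-a_0)$. By \eqref{e:psi},
\begin{equation}\label{e:pro}
u_{0t}+e^{a_t}u_{1t}=0,\qquad t=0,1 .
\end{equation}
Expanding $\omega_0$ and $\omega_1$ gives
\[
\omega_0-e^{b_0+a_1}\omega_1=(1-e^{-\delta})(1+e^{b_0}),\qquad
e^{b_1}\omega_1-e^{-a_0}\omega_0=(1-e^{-\delta})(1+e^{b_1}).
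\]
After multiplication by $\chi(\delta)$, these read
\begin{equation}\label{e:retro}
u_{y0}+e^{b_y}u_{y1}=\delta(1+e^{b_y}),\qquad y=0,1 .
\end{equation}
If $a=\alpha(x)$, then \eqref{e:pro} says that $\Exp(\psi\mid T,X=x)=a_1-a_0$. If $b=\beta(x)$, then \eqref{e:retro} says that $\Exp(\psi\mid Y,X=x)=a_1-a_0+\delta=b_1-b_0$. This proves (i).

At the true logits, $\delta=0$, $\omega_0=1/p_{00}$ and $\omega_1=1/p_{11}$. Hence $u_{yt}=(-1)^{y+t}/p_{yt}$, which is (ii).

For (iii), vary the margin of $T$ with $\alpha=a$ fixed, and the margin of $Y$ with $\beta=b$ fixed. This shows that (i) forces \eqref{e:pro} and \eqref{e:retro}. The difference $v$ of two solutions satisfies $v_{0t}=-e^{a_t}v_{1t}$ and $v_{y0}=-e^{b_y}v_{y1}$. Thus $v_{00}=e^{a_0+b_1}v_{11}=e^{b_0+a_1}v_{11}$, so $v=0$ when $\delta\ne0$. Continuity covers $\delta=0$. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{t:main}:}
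Until Step 4, fix a fold $k$ and a half $I$ of it. Condition on the observations outside $I_k$, and suppose that $\mathcal E_k$ holds. Positive constants $c,C$ depend only on $\epsilon$ and $K$.

Put $\mu:=mq_*$ and $L:=c_0\nu/\log^2\nu$. For large $\nu_0$ we have $\mu\ge\nu/(24K\log\nu)$, and therefore
\begin{equation}\label{e:mu}
J\mu\ge c\nu,\qquad \mu/L\ge\log\nu/(24Kc_0).
\end{equation}
We choose $c_0\le1/(24K)$ so small that each of the finitely many terms $e^{-c\mu/L}$ below is at most $\nu^{-3}$. The constants $c$ in those terms do not depend on $c_0$.

We need two lemmas. The first splits the error of a refit into centered noise and a part controlled by the approximation error.

\begin{lemma}\label{l:refit}
A refit of $\alpha_t$ can be written as $\alpha_t+N+e$, where $|N(x)|\le1/4$ and $\Exp N(x)=0$ for all $x$. Moreover, for every fixed $f\in L_2(P_X)$,
\[
\Exp\|N\|^2\le\frac C{\log\nu},\qquad
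\Exp\Bigl(\int fN\,dP_X\Bigr)^2\le\frac{C\|f\|^2}\mu,\qquad
\Exp\|e\|^2\le C(\rho_p^2+\nu^{-2}).
\]
The same holds for $\beta_y$ with $\rho_r$ in place of $\rho_p$.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $\alpha_t$. Let $\eta:=\alpha_t-\bar\alpha_t$, so that $|\eta|\le B$. Since $\Pr(D=1,Y=y\mid X)=q_*p_{yt}(X)/q_{yt}$,
\[
2\epsilon q_*\le\Pr(D=1\mid X)\le\frac{2q_*}\epsilon,\qquad
\Pr(S=s\mid D=1,X)=\frac{e^{s\eta(X)/2}}{2\cosh\{\eta(X)/2\}} .
\]
We call $(X_i,D_i)_{i\le m}$ the design, and abbreviate $z(X_i)$ to $z_i$, and likewise for other functions of $X_i$.

Replace $z$ by $(Q+\lambda)^{-1/2}z$ and $\gamma$ by $(Q+\lambda)^{1/2}\gamma$. The right side of \eqref{e:refit} becomes $\Lambda\gamma$, where $\Lambda:=\lambda(Q+\lambda)^{-1}$. In these coordinates
\[
|z|^2\le L,\qquad \Exp(z\otimes z)+\Lambda=\mathrm{Id},\qquad \|\ip zw\|\le|w|\ \text{ for all }w .
\]
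Let $\gamma^*$ attain $\rho(\eta-g)$, and put $r:=\eta-g-\ip z{\gamma^*}$. Since $0\preceq\Lambda\preceq\mathrm{Id}$, we have $\|r\|^2+|\Lambda\gamma^*|^2\le\rho_p^2$.

\emph{(a) Gram operators.} For indicators $A_i\le D_i$, write $G_A:=\mu^{-1}\sum_iA_i\,z_i\otimes z_i$. We use the following inequality of \cite{HKZ}. Let $W_i$ be independent centered symmetric matrices with operator norm at most $b$. Suppose that $\sum_i\Exp W_i^2$ has norm at most $\sigma^2$ and trace at most $\bar k\sigma^2$. Then, for $u>0$,
\[
\Pr\Bigl(\Bigl\|\sum_iW_i\Bigr\|_{\mathrm{op}}>\sqrt{2\sigma^2u}+bu/3\Bigr)\le\frac{2\bar ku}{e^u-u-1}.
\]
The bound does not involve the dimension, so it passes to our operators through increasing finite-dimensional projections.

Apply it to $G_D$, and to $G_A$ with $A_i:=D_i1\{2M\le\zeta_i\le3M\}$. In both cases we can take $b=L/\mu$, $\sigma^2=2L/(\epsilon\mu)$, $\bar k=L$ and $u=c\mu/L$. With $\kappa:=\epsilon(e^{-M}-e^{-3M/2})$, we have $\Exp G_A+\Lambda\succeq2\kappa\,\mathrm{Id}$. Also $\|\Exp G_D\|_{\mathrm{op}}\le2/\epsilon$. Hence the events
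\[
\mathcal A_1:=\{\|G_D\|_{\mathrm{op}}\le3/\epsilon\},\qquad \mathcal A_2:=\{G_A+\Lambda\succeq\kappa\,\mathrm{Id}\}
\]
both hold with probability at least $1-CLe^{-c\mu/L}\ge1-C\nu^{-2}$. The event $\mathcal A_1$ depends only on the design. On it, for all real $t_1,\dots,t_m$,
\begin{equation}\label{e:gram}
\Bigl|\mu^{-1}\sum_iD_iz_it_i\Bigr|^2\le C\mu^{-1}\sum_iD_it_i^2 .
\end{equation}

\emph{(b) A symmetric residual.} Define
\[
V_i:=D_iS_i\min\{(\zeta_i-S_i\eta_i-B)_+,\,3M+2\}.
\]
Given the design, the $V_i$ are independent. If $D_i=1$, then for $s=\pm1$ and $0\le u<3M+2$,
\[
\Pr(sV_i>u\mid\text{design})=\frac{e^{s\eta_i/2}e^{-(u+B+s\eta_i)/2}}{2\cosh(\eta_i/2)}=\varpi_ie^{-u/2},
\qquad \varpi_i:=\frac{e^{-B/2}}{2\cosh(\eta_i/2)} .
\]
This does not depend on $s$, so $V_i$ is symmetric.

Note that $e^{-B}/2\le\varpi_i\le1/2$. Thus $V_i$ has the law of $f_i(Z_i)$, where $Z_i$ is standard normal and $f_i$ is the odd function with
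\[
f_i(u)=\min\bigl\{\bigl(2\log\{\varpi_i/\Pr(Z_i>u)\}\bigr)_+,\,3M+2\bigr\},\qquad u\ge0 .
\]
Where $f_i$ is not constant, $\Pr(Z_i>u)\ge\varpi_ie^{-(3M+2)/2}$. Hence $f_i$ is $C$-Lipschitz. If $D_i=0$, take $f_i=0$.

Next define
\[
\Phi(v,u):=H(v-[u]_1-1)-H([u]_1-v-1)+[u]_1-u .
\]
It satisfies $\Phi(-v,-u)=-\Phi(v,u)$ and is $1$-Lipschitz in each argument. It is nonincreasing in $u$, with slope $-1$ everywhere if $2\le|v|\le3M$. Similarly, $\varphi_i$ is nonincreasing and $1$-Lipschitz, with slope $-1$ everywhere if $2M\le\zeta_i\le3M$.

If $D_i=1$ and $|u|\le1$, then $|\eta_i+u|\le M$, and
\begin{equation}\label{e:agree}
\begin{split}
\varphi_i(\eta_i+u)&=S_iH(\zeta_i-S_i\eta_i-B-1-S_iu)\\
&=S_iH(|V_i|-1-S_iu)=\Phi(V_i,u).
\end{split}
\end{equation}
The second equality holds because $0\le1+S_iu\le2$, and $H$ is constant below $0$ and above $3M$.

\emph{(c) An auxiliary estimator.} Fix a design in $\mathcal A_1$. Let $\mathcal G$ be the symmetric set of $v\in\mathbb R^m$ for which
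\[
\mu^{-1}\sum_iD_i1\{2\le|v_i|\le3M\}\,z_i\otimes z_i+\Lambda\succeq\kappa\,\mathrm{Id}.
\]
Put $\Gamma_v(\xi):=\Lambda\xi-\mu^{-1}\sum_iD_iz_i\Phi(v_i,\ip{z_i}\xi)$. For $v\in\mathcal G$ this map is Lipschitz and strongly monotone:
\[
\ip{\Gamma_v(\xi)-\Gamma_v(\xi')}{\xi-\xi'}\ge\kappa|\xi-\xi'|^2 .
\]
It therefore has a unique zero $\Xi(v)$, and $\Xi(-v)=-\Xi(v)$. For $v,v'\in\mathcal G$, \eqref{e:gram} gives
\[
\kappa|\Xi(v)-\Xi(v')|\le|\Gamma_v\{\Xi(v')\}-\Gamma_{v'}\{\Xi(v')\}|\le C\mu^{-1/2}|v-v'| .
\]

Let $\xi:=\Xi(V)$ on $\mathcal A_1\cap\{V\in\mathcal G\}$, and $\xi:=0$ otherwise. Given the design, $\xi$ is symmetric. For a fixed vector $w$, the function $Z\mapsto\ip w{\Xi(f_1(Z_1),\dots,f_m(Z_m))}$ is odd and $C|w|\mu^{-1/2}$-Lipschitz on its symmetric domain. Extend it to $\mathbb R^m$ with the same Lipschitz constant and take the odd part. The result is still an extension, and it has mean zero. Gaussian concentration yields
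\begin{equation}\label{e:subg}
\Pr(|\ip w\xi|>u\mid\text{design})\le2\exp(-c\mu u^2/|w|^2).
\end{equation}
In particular, if $|w|^2\le L$, then
\begin{equation}\label{e:tail}
\Exp\{(|\ip w\xi|-1/4)_+^2\mid\text{design}\}\le Ce^{-c\mu/L}\le C\nu^{-2}.
\end{equation}

Set $N:=[\ip z\xi]_{1/4}$. Symmetry gives $\Exp N(x)=0$, and \eqref{e:subg} gives $\Exp\|N\|^2\le CL/\mu\le C/\log\nu$. Also $\int f\ip z\xi\,dP_X=\ip w\xi$ with $|w|\le\|f\|$. So \eqref{e:subg} and \eqref{e:tail} give the second bound of the lemma.

\emph{(d) Comparison with the refit.} Suppose that $\mathcal A_1\cap\mathcal A_2$ holds. If $A_i=1$, then $2\le|V_i|\le3M$. Hence $V\in\mathcal G$ and $\Gamma_V(\xi)=0$. The map
\[
\widehat\Gamma(\gamma):=\Lambda\gamma-\mu^{-1}\sum_iD_iz_i\varphi_i(g_i+\ip{z_i}\gamma)
\]
is also strongly monotone with constant $\kappa$, and it vanishes at $\widehat\gamma$. With $u_i:=\ip{z_i}\xi$,
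\[
\widehat\Gamma(\gamma^*+\xi)-\Gamma_V(\xi)=\Lambda\gamma^*-\mu^{-1}\sum_iD_iz_i\{\varphi_i(\eta_i-r_i+u_i)-\Phi(V_i,u_i)\}.
\]
By \eqref{e:agree}, the term in braces is at most $|r_i|+2(|u_i|-1)_+$ in absolute value. Strong monotonicity, \eqref{e:gram} and \eqref{e:tail} now give
\[
\Exp\bigl(1_{\mathcal A_1\cap\mathcal A_2}|\widehat\gamma-\gamma^*-\xi|^2\bigr)\le C(\rho_p^2+\nu^{-2}).
\]
Finally, $e=[g+\ip z{\widehat\gamma}]_M-(\eta+N)$ and $|\eta+N|\le M$. Thus $|e|\le2M$, and
\[
|e|\le|r|+|\ip z{\widehat\gamma-\gamma^*-\xi}|+(|\ip z\xi|-1/4)_+ .
\]
Use the last inequality on $\mathcal A_1\cap\mathcal A_2$ and the bound $2M$ on its complement.
\end{proof}

The second lemma concerns \eqref{e:U}. From now on, $|\cdot|$ on $\mathbb C^2$ is the maximum norm. Let $\mathcal I\subset\mathbb R^2$ be a closed bounded rectangle, and let $\Omega\subset\mathbb C^2$ be the set of points within distance one of it. For $f$ holomorphic near $\Omega$, put $\|f\|_\Omega:=\sup_\Omega|f|$. Let $\|\cdot\|_*$ be the corresponding norm of a linear functional, and let $\ev_a$ be evaluation at $a$.

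\begin{lemma}\label{l:U}
Let $\mathbf a,\tilde{\mathbf a}\in\mathcal I^{J+1}$.
\begin{enumerate}
\item[(a)] $\|\U_{\mathbf a}\|_*\le4$. Also, $\U_{\mathbf a}f$ is affine in each $h^l$, with Lipschitz constant at most $16\|f\|_\Omega/J$.
\item[(b)] $\|\U_{\mathbf a}-\U_{\tilde{\mathbf a}}\|_*\le32\bigl(|a^0-\tilde a^0|+J^{-1}\sum_{l=1}^J|a^l-\tilde a^l|\bigr)$.
\item[(c)] If $\mathbf a=(a^0,a,\dots,a)$ and $|a-a^0|\le1/4$, then $\|\U_{\mathbf a}-\ev_a\|_*\le C/\nu$. If also $a^0=a$, then $\U_{\mathbf a}=\ev_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal I$, Cauchy's estimate gives $|\partial_0^i\partial_1^{j-i}f|\le i!(j-i)!\|f\|_\Omega$. Hence
\[
|f^{(j)}(a^0)[h^1,\dots,h^j]|\le(j+1)!\,\|f\|_\Omega\prod_l|h^l| .
\]
The first claim follows from $\sum_j(j+1)2^{-j}=4$. A fraction $j/J$ of the $j$-element subsets contain a given $l$, and $\sum_jj(j+1)2^{1-j}=16$. This proves the rest of (a).

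With the increments held fixed, the Lipschitz constant in the base point is at most $\sum_j(j+1)(j+2)2^{-j}\|f\|_\Omega=16\|f\|_\Omega$. Since clipping is $1$-Lipschitz, (b) follows from this and (a).

In (c), $\U_{\mathbf a}f$ is the usual Taylor polynomial. Its error is at most $\sum_{j>J}(j+1)4^{-j}\|f\|_\Omega\le Ce^{-J}\|f\|_\Omega$.
\end{proof}

We return to the theorem. Apply Lemma \ref{l:U} to the rectangles $\bar\alpha+[-M,M]^2$ and $\bar\beta+[-M,M]^2$, with complex neighborhoods $\Omega_p$ and $\Omega_r$. Every functional below is a finite combination of derivatives at points of these rectangles. For two such functionals, applying one after the other shows that
\begin{equation}\label{e:tensor}
|(\mathcal V\otimes\mathcal W)f|\le\|\mathcal V\|_*\|\mathcal W\|_*\sup_{\Omega_p\times\Omega_r}|f| .
\end{equation}

\emph{Step 1: the score is consistent.} Let $\bar\theta:=\bar\alpha_1-\bar\alpha_0=\bar\beta_1-\bar\beta_0$. On $\Omega_p\times\Omega_r$ we have $|\delta|\le4(M+1)$ and $|\mathrm{Im}\,\delta|\le4<2\pi$. So $\chi(\delta)$ is holomorphic and bounded there. Substituting the definitions of $\bar\alpha$ and $\bar\beta$ gives $|\omega_0|\le C/q_{00}$ and $|\omega_1|\le C/q_{11}$. It follows that, on this set,
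\begin{equation}\label{e:bound}
|\psi(y,t;a,b)-\bar\theta|\le C/q_{yt},\qquad |R_x(a,b)|\le C .
\end{equation}

Write $\mathcal D_p(x):=\U_{\mathbf a(x)}-\ev_{\alpha(x)}$ and $\mathcal D_r(x):=\U_{\mathbf b(x)}-\ev_{\beta(x)}$. Lemmas \ref{l:refit} and \ref{l:U}(b) give
\begin{equation}\label{e:D}
\Exp\int(\|\mathcal D_p\|_*^2+\|\mathcal D_r\|_*^2)\,dP_X\le C\Delta^2 .
\end{equation}
The functionals $\U$ preserve constants, and $\Exp(q_{YT}^{-2}\mid X)\le C/q_*$. Let $F_i:=F(Y_i,T_i,X_i)$. Theorem \ref{t:score}(ii) and \eqref{e:tensor}--\eqref{e:D} imply, for $i\in I$,
\begin{equation}\label{e:L2}
\Exp(\widehat\psi_i-\theta_0-F_i)^2\le C\Delta^2/q_* .
\end{equation}

\emph{Step 2: noise and bias.} By Lemma \ref{l:refit}, $a^l=\alpha+N^l+e^l$, where the pairs $(N^l,e^l)$ are $\mathbb R^2$-valued functions that are independent over $l$. For $0\le l\le J$, put
\[
\mathbf a^{(l)}:=(\alpha+N^0,\dots,\alpha+N^l,\alpha,\dots,\alpha).
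\]
Decompose $\mathcal D_p=\mathcal M_p+\mathcal B_p$, where
\[
\mathcal M_p:=\U_{\mathbf a^{(J)}}-\U_{\mathbf a^{(0)}},\qquad
\mathcal B_p:=(\U_{\mathbf a}-\U_{\mathbf a^{(J)}})+(\U_{\mathbf a^{(0)}}-\ev_\alpha).
\]
Lemma \ref{l:refit} and parts (b) and (c) of Lemma \ref{l:U} give
\begin{equation}\label{e:B}
\Exp\int\|\mathcal B_p\|_*^2\,dP_X\le C(\rho_p^2+\nu^{-2}).
\end{equation}

Now let $(f_x)$ be a random family of holomorphic functions that are real at real arguments. Suppose that it is independent of the prospective blocks. Since $|N^l|\le1/4$, the clipping in \eqref{e:U} is inactive at every $\mathbf a^{(l)}$. By Lemma \ref{l:U}(a),
\[
(\U_{\mathbf a^{(l)}(x)}-\U_{\mathbf a^{(l-1)}(x)})f_x=N^l(x)^\top w_l(x),\qquad |w_l(x)|\le16\|f_x\|_{\Omega_p}/J,
\]
where $w_l$ depends only on $f$ and $N^0,\dots,N^{l-1}$. Because $N^l$ is centered, the integrals of these terms are martingale differences in $l$. The second bound of Lemma \ref{l:refit} and \eqref{e:mu} yield
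\begin{equation}\label{e:M}
\Exp\Bigl(\int\mathcal M_p(x)f_x\,dP_X\Bigr)^2\le\frac C{J\mu}\Exp\int\|f_x\|_{\Omega_p}^2dP_X\le\frac C\nu\,\Exp\int\|f_x\|_{\Omega_p}^2dP_X .
\end{equation}
Define $\mathcal M_r$ and $\mathcal B_r$ in the same way. They satisfy the analogues of \eqref{e:B} and \eqref{e:M}.

\emph{Step 3: the conditional mean.} Given the blocks and their auxiliary draws, the variables $\widehat\psi_i-\theta_0-F_i$, $i\in I$, are independent with common mean
\[
\Psi:=\int(\U_{\mathbf a(x)}\otimes\U_{\mathbf b(x)})R_x\,dP_X=\int(\mathcal D_p\otimes\mathcal D_r)R_x\,dP_X .
\]
The second equality is Theorem \ref{t:score}(i). Write
\[
\mathcal D_p\otimes\mathcal D_r=\mathcal M_p\otimes\mathcal D_r+\mathcal B_p\otimes\mathcal M_r+\mathcal B_p\otimes\mathcal B_r .
\]
The prospective and retrospective blocks are independent. For the first term, apply \eqref{e:M} with $f_x(a)=\mathcal D_r(x)R_x(a,\cdot)$. By \eqref{e:bound} and \eqref{e:D}, its integral has second moment at most $C\Delta^2/\nu$. The second term obeys the same bound, by the retrospective version of \eqref{e:M} and by \eqref{e:B}. For the third term, \eqref{e:tensor}, the Cauchy--Schwarz inequality and independence give the bound $C(\rho_p^2+\nu^{-2})(\rho_r^2+\nu^{-2})$.

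Hence $\Exp\Psi^2\le C(\rho_p^2\rho_r^2+\Delta^2/\nu)$. Together with \eqref{e:L2} and $|I|=n/(2K)$, this gives
\[
\Exp\Bigl\{\frac1{|I|}\sum_{i\in I}(\widehat\psi_i-\theta_0-F_i)\Bigr\}^2\le\Exp\Psi^2+\frac{C\Delta^2}{|I|q_*}\le C\Bigl(\rho_p^2\rho_r^2+\frac{\Delta^2}\nu\Bigr).
\]

\emph{Step 4: conclusion.} Since $1_{\mathcal E}\le1_{\mathcal E_k}$, averaging over the $2K$ halves proves \eqref{e:main}. By \eqref{e:V}, the remainder is $o_p\{(\Veff/n)^{1/2}\}$ under the stated conditions. Again by \eqref{e:V}, the Berry--Esseen error for $\sum_iF_i$ is at most $C\nu^{-1/2}$.

Let $\sigma_F^2$ be the sample variance of the $F_i$. We have $\mathrm{Var}(n^{-1}\sum_iF_i^2)\le C\Veff^2/\nu$, so $\sigma_F^2/\Veff\to_p1$. Also
\[
(\widehat\sigma-\sigma_F)^2\le\frac1n\sum_i(\widehat\psi_i-\theta_0-F_i)^2=o_p(\Veff)
\]
by \eqref{e:L2}. All of these bounds are uniform over $\mathcal P_n$, and $\Pr(\mathcal E^c)\le K\tau\to0$. \qed

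\bigskip

\noindent\textbf{Proof of Theorem \ref{t:product}:}
For $u,v\in(0,1/4]$ and signs $\iota,\sigma\in\{-1,1\}$, consider the table
\begin{equation}\label{e:table}
p^{\iota,\sigma}_{yt}:=\tfrac14\bigl[1+\sigma\{\iota u(2y-1)+v(2t-1)\}\bigr].
\end{equation}
Its entries are at least $1/8$, and its logits satisfy $|\alpha_t|\le4u$ and $|\beta_y|\le4v$. Its log odds ratio is $-\iota\vartheta$, where
\[
\vartheta:=\log\frac{1-(u-v)^2}{1-(u+v)^2}\ge4uv .
\]
Averaging over $\sigma$ gives the uniform table for either value of $\iota$.

Take $u=\rho_p/4$ and $v=\rho_r/4$, and let $X$ be uniform on $d$ points. Under the prior $\Pi_\pm$, each point has the table \eqref{e:table} with $\iota=\pm1$ and its own independent uniform sign $\sigma$. Both priors are supported on $\mathcal P$, and $\theta_0=\mp\vartheta$ with $\vartheta\ge\rho_p\rho_r/4$.

Given distinct $X_1,\dots,X_n$, the two mixtures coincide. Their total variation distance is thus at most $n^2/d$. An estimator with error below $\rho_p\rho_r/4$ reveals the sign of $\theta_0$, so its worst-case failure probability is at least $(1-n^2/d)/2$. Let $d\to\infty$. \qed

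\bigskip

\noindent\textbf{Proof of Theorem \ref{t:kernel}:}
(i) Solving the ridge problem gives $\rho(f)^2=\int f\cdot\lambda(\Sigma+\lambda)^{-1}f\,dP_X$. For $u\ge0$ and $s\in(0,1]$, we have $\lambda u^s/(u+\lambda)\le\lambda^s$. So Assumption \ref{a:first} holds with $\tau=0$, $\rho_p=\min(1,\lambda^{s_p/2})$ and $\rho_r=\min(1,\lambda^{s_r/2})$. Now apply Theorem \ref{t:main}.

(ii) Let $\ell:=\lceil\log n\rceil$. For $1\le i\le\ell$, put
\[
w_i:=\frac{i^2}{\ell^2},\qquad c_i:=\prod_{j\le\ell,\,j\ne i}\frac{j^2}{j^2-i^2}.
\]
These are the Lagrange weights for evaluation at zero. Hence $\sum_ic_if(w_i)=f(0)$ for every polynomial $f$ of degree below $\ell$. Also $|c_i|=2(\ell!)^2/\{(\ell-i)!(\ell+i)!\}\le2$, so $A:=\sum_i|c_i|/w_i\le4\ell^2$.

Form $n$ strata of probability $1/n$, each consisting of an active point and an inactive point. The inactive point has the uniform table. Under $\Pi_\pm$, each stratum independently draws a type $i$ with probability $|c_i|/(Aw_i)$, and an independent uniform sign $\sigma$. Its active point receives mass $w_i/n$ and the table \eqref{e:table} with
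\[
\iota=\pm\operatorname{sgn}(c_i),\qquad u=n^{-s_p/2}/4,\qquad v=n^{-s_r/2}/4 .
\]
For this kernel, $\Sigma$ is multiplication by $\Pr(X=x)$. Therefore
\[
\|\Sigma^{-s_p/2}\alpha_t\|^2\le n\cdot n^{s_p-1}(4u)^2=1,
\]
and similarly for $\beta_y$. So both priors are supported on $\mathcal P(s_p,s_r)$.

Condition on the stratum labels of the sample, whose law is the same under both priors. Consider a stratum with $k\le\ell$ observations, and a particular realization in which $j$ of them fall at the active point. Let $\pi_\iota$ be the probability of the outcomes of those $j$ observations, averaged over $\sigma$. The probabilities of this realization under the two mixtures differ by
\[
\frac{4^{j-k}(\pi_1-\pi_{-1})}A\sum_ic_iw_i^{j-1}(1-w_i)^{k-j}.
\]
If $j\le1$, then $\pi_1=\pi_{-1}$. If $j\ge2$, the sum is zero by the interpolation identity. The mixtures therefore agree unless some stratum has more than $\ell$ observations. That event has probability at most $n/(\ell+1)!\to0$.

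Under $\Pi_\pm$, the parameter $\theta_0$ has mean $\mp\vartheta\sum_ic_i/A=\mp\vartheta/A$ and variance at most $\vartheta^2/n$. With prior probability tending to one, it thus has sign $\mp$ and
\[
|\theta_0|\ge\frac\vartheta{2A}\ge\frac{n^{-(s_p+s_r)/2}}{32\ell^2}.
\]
The testing argument of the previous proof completes the proof. \qed

\end{document}
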